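\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Semidefinite Relaxation Bounds for Two Mixed Binary Quadratic Programs: A Short Proof by the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short deterministic proof of the bounds of Xu and Hong on the semidefinite programming (SDP) relaxation of two mixed binary quadratically constrained quadratic programs. The proof consists of one trace inequality and the maximization of one function, and it improves the bounds. For the first model, with $M$ users and two time slots, the ratios $54M^2/\pi$ (real case) and $24M/\sqrt{\pi}$ (complex case) become $2M$ and $M$. For the second model the ratios become $M^2$ and $M$, regardless of the number of slots and of the users' priorities. The guarantee for the original randomization procedure is also verified directly.

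\medskip
\noindent\emph{Key words:} quadratically constrained quadratic programming; semidefinite relaxation; approximation bound; maximum principle; plank theorem
\end{abstract}

\section{Introduction}

We revisit two mixed binary quadratically constrained quadratic programs (MBQCQP) introduced by \citet{XH}, and ask how far their optimal values can be from those of their SDP relaxations. The data are nonzero vectors $\bh_1,\dots,\bh_M\in\F^N$, where $\F=\R$ or $\C$. We write $\bH_i=\bh_i\bh_i^H$ and $\cM=\{1,\dots,M\}$.

\medskip
\noindent\textbf{The first model.}
A base station has two time slots in which to reach $M$ users with channels $\bh_i$. Choosing a slot for each user and a beam for each slot, at least total power, is the problem
\begin{equation}\tag{P1}\label{P1}
\begin{aligned}
v^{\rm P1}=\min\quad&\|\bw_1\|^2+\|\bw_2\|^2\\
\text{s.t.}\quad&|\bh_i^H\bw_1|^2\ge\beta_i,\quad |\bh_i^H\bw_2|^2\ge1-\beta_i,\quad \beta_i\in\{0,1\},\qquad i\in\cM .
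\end{aligned}
\end{equation}
Xu and Hong proved that $v^{\rm P1}$ exceeds the value of its relaxation by a factor of at most $54M^2/\pi$ when $\F=\R$, and at most $24M/\sqrt\pi$ when $\F=\C$.

\medskip
\noindent\textbf{The second model.}
Now there are $Q$ slots, and user $i$ asks for $P_i\in\{1,\dots,Q\}$ of them:
\begin{equation}\tag{P2}\label{P2}
\begin{aligned}
v^{\rm P2}=\min\quad&\sum_{q=1}^Q\|\bw_q\|^2\\
\text{s.t.}\quad&|\bh_i^H\bw_q|^2\ge\beta_i^{(q)},\quad \beta_i^{(q)}\in\{0,1\},\qquad i\in\cM,\ q=1,\dots,Q,\\
&\sum_{q=1}^Q\beta_i^{(q)}\ge P_i,\qquad i\in\cM .
\end{aligned}
\end{equation}
With $c_i=Q-P_i+1$, their ratio for this model is
\begin{equation}\label{mubar}
\bar\mu=\frac{27}{\pi}\Big(\sum_{i\in\cM}P_i\sqrt{c_i}\Big)^2\quad(\F=\R),
\qquad
\bar\mu=\frac{12}{\sqrt\pi}\sum_{i\in\cM}P_ic_i\quad(\F=\C).
\end{equation}
They also showed that a randomization procedure achieves these ratios, in both models, with probability at least $(2-\sqrt\pi)/3$.

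The proofs of these and related bounds that we know of all follow \citet{LSTZ}, who obtained the ratios $27M^2/\pi$ and $8M$ for a single slot. One samples Gaussian vectors from an optimal SDP solution, estimates the lower tail of each constraint, and combines a union bound with Markov's inequality at tuned thresholds. With binary variables one first needs a rounding rule and a counting lemma for it, as in \citet{XHL} and \citet{XH}. \citet{ZXJL} simplified the complex case with all $P_i=1$ by adding up the constraints over the slots and using the exponential distribution directly. In that case, for fixed $Q$, they reach a ratio of order $M^{1/Q}$, which grows more slowly in $M$ than ours when $Q\ge2$.

Our tool comes from plank covering problems. Lemma~\ref{lem} below is due to \citet{Bang} over $\R$ and to \citet{Ball} over $\C$, and we prove it in full. Over $\C$ the argument is that of \citet[Theorem~1.3]{GKP}, which builds on \citet{OM}. Over $\R$ it is Bang's optimization over signs, put in a dual form so that one proof serves both fields. We have not seen these results applied to SDP relaxation bounds.

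\medskip
\noindent\textbf{Our Contributions.}
We observe that the ratio bounds need only one fact about the relaxation, namely that its value is at least $P_i/\|\bh_i\|^2$ for each $i$. Lemma~\ref{lem} turns this fact into a feasible point for an arbitrary assignment of users to slots. The rounding rule, the counting lemma, the tail estimates and the choice of thresholds all drop out, and the constants improve (Theorems~\ref{thm1} and~\ref{thm2}). Section~\ref{sec:rand} is independent of this proof. It checks the success probability of the randomization procedure, so that every theorem of \citet{XH} is covered here.

\medskip
\noindent\textbf{Notations.}
The superscript $H$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean norm, and $\bX\succeq0$ means that $\bX$ is Hermitian positive semidefinite. Such a matrix satisfies $\Tr[\bH_i\bX]=\bh_i^H\bX\bh_i\le\|\bh_i\|^2\,\Tr[\bX]$. Throughout,
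\[
p_i=1/\|\bh_i\|^{2},
\]
which is the least power needed to serve user $i$ alone.

\section{Approximation Ratio Analysis}

\subsection{The Approximation Ratio for (P1)}

The relaxation of \eqref{P1} is
\begin{equation}\tag{SDP1}\label{SDP1}
\begin{aligned}
v^{\rm SDP1}=\min\quad&\Tr[\bX^{(1)}]+\Tr[\bX^{(2)}]\\
\text{s.t.}\quad&\Tr[\bH_i\bX^{(1)}]\ge\alpha_i,\quad \Tr[\bH_i\bX^{(2)}]\ge1-\alpha_i,\quad 0\le\alpha_i\le1,\qquad i\in\cM,\\
&\bX^{(1)}\succeq0,\quad\bX^{(2)}\succeq0 .
\end{aligned}
\end{equation}
The following lemma bounds the power needed to serve a group of users with one beam.

\begin{lemma}\label{lem}
Let $\kappa=M$ if $\F=\R$ and $\kappa=1$ if $\F=\C$. For every $\cS\subseteq\cM$ there is $\bw\in\F^N$ with
\[
|\bh_i^H\bw|\ge1\ \text{ for all } i\in\cS,\qquad\qquad \|\bw\|^2\le\kappa\sum_{i\in\cS}p_i .
\]
\end{lemma}

\begin{proof}
Put $\phi(z)=|z|$ if $\F=\R$ and $\phi(z)=\log|z|$ if $\F=\C$. In both cases $\phi(z)-|z|^2/2$ attains its maximum exactly when $|z|=1$. Let $\bw$ maximize
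\[
\Phi(\bw)=\sum_{i\in\cS}p_i\,\phi(\bh_i^H\bw)-\frac{\|\bw\|^2}{2}.
\]
A maximizer exists, with $\Phi(\bw)$ finite, because $e^{\Phi}$ is continuous, is not identically zero, and vanishes at infinity.

Fix $j\in\cS$ and write $\bw=\by+z_0p_j\bh_j$, where $z_0=\bh_j^H\bw$ and $\by\perp\bh_j$. For $z\in\F$,
\[
\Phi(\by+zp_j\bh_j)=p_j\Big(\phi(z)-\frac{|z|^2}{2}\Big)+G(z),
\qquad
G(z)=\sum_{i\in\cS\setminus\{j\}}p_i\,\phi\big(\bh_i^H\by+zp_j\bh_i^H\bh_j\big)-\frac{\|\by\|^2}{2}.
\]
The function $G$ is convex if $\F=\R$ and subharmonic if $\F=\C$. By the maximum principle, its maximum over $|z|\le1$ is attained at some $z_1$ with $|z_1|=1$. If $|z_0|<1$, replacing $z_0$ by $z_1$ would increase the first term strictly and would not decrease $G$, which is impossible. Hence $|\bh_j^H\bw|\ge1$.

Finally, the derivative of $t\mapsto\Phi(t\bw)$ vanishes at $t=1$. For $\F=\C$ this says $\|\bw\|^2=\sum_{i\in\cS}p_i$. For $\F=\R$ it says
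\[
\|\bw\|^2=\sum_{i\in\cS}p_i|\bh_i^H\bw|\le\|\bw\|\sum_{i\in\cS}\sqrt{p_i},
\]
so $\|\bw\|^2\le\big(\sum_{i\in\cS}\sqrt{p_i}\big)^2\le M\sum_{i\in\cS}p_i$.
\end{proof}

\begin{theorem}\label{thm1}
We have $v^{\rm P1}\le 2M\,v^{\rm SDP1}$ when $\F=\R$, and $v^{\rm P1}\le M\,v^{\rm SDP1}$ when $\F=\C$.
\end{theorem}

\begin{proof}
Adding the two constraints of user $i$ at an optimal point of \eqref{SDP1} gives $1\le\|\bh_i\|^2v^{\rm SDP1}$, that is, $p_i\le v^{\rm SDP1}$. Apply Lemma~\ref{lem} over $\C$, even if the data are real. It yields $\bw\in\C^N$ with $\|\bw\|^2\le Mv^{\rm SDP1}$ and $|\bh_i^H\bw|\ge1$ for all $i$.

If $\F=\C$, take $\bw_1=\bw$, $\bw_2=\mathbf{0}$ and all $\beta_i=1$. If $\F=\R$, take $\bw_1=\sqrt2\,\mathrm{Re}\,\bw$ and $\bw_2=\sqrt2\,\mathrm{Im}\,\bw$, at cost $2\|\bw\|^2$. Then $|\bh_i^H\bw_1|^2+|\bh_i^H\bw_2|^2=2|\bh_i^H\bw|^2\ge2$, so each user is served in one of the two slots.
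\end{proof}

Since $2M\le54M^2/\pi$ and $M\le24M/\sqrt\pi$, this implies the bounds of Xu and Hong for \eqref{P1}.

\subsection{The Approximation Ratio for (P2)}

The relaxation of \eqref{P2} is
\begin{equation}\tag{SDP2}\label{SDP2}
\begin{aligned}
v^{\rm SDP2}=\min\quad&\sum_{q=1}^Q\Tr[\bX^{(q)}]\\
\text{s.t.}\quad&\Tr[\bH_i\bX^{(q)}]\ge\alpha_i^{(q)},\quad 0\le\alpha_i^{(q)}\le1,\quad\bX^{(q)}\succeq0,\qquad i\in\cM,\ q=1,\dots,Q,\\
&\sum_{q=1}^Q\alpha_i^{(q)}\ge P_i,\qquad i\in\cM .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm2}
We have $v^{\rm P2}\le M^2v^{\rm SDP2}$ when $\F=\R$, and $v^{\rm P2}\le M\,v^{\rm SDP2}$ when $\F=\C$.
\end{theorem}

\begin{proof}
At an optimal point of \eqref{SDP2},
\[
P_i\le\sum_{q=1}^Q\Tr[\bH_i\bX^{(q)}]\le\|\bh_i\|^2v^{\rm SDP2},\qquad\text{so}\qquad P_ip_i\le v^{\rm SDP2}.
\]
Assign each user $i$ to any $P_i$ slots, and let $\cS_q$ be the set of users in slot $q$. Let $\bw_q$ be the vector that Lemma~\ref{lem} gives for $\cS_q$. This is a feasible point of \eqref{P2}, and
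\[
\sum_{q=1}^Q\|\bw_q\|^2\le\kappa\sum_{q=1}^Q\sum_{i\in\cS_q}p_i=\kappa\sum_{i\in\cM}P_ip_i\le\kappa M\,v^{\rm SDP2}.\qedhere
\]
\end{proof}

Since $P_i^2c_i\ge P_ic_i\ge Q$, the constant $\bar\mu$ in \eqref{mubar} is at least $27QM^2/\pi$ in the real case and at least $12QM/\sqrt\pi$ in the complex case. Thus Theorem~\ref{thm2} implies $v^{\rm P2}\le\bar\mu\,v^{\rm SDP2}$, with a factor of more than $6Q$ to spare. This completes the proof of the ratio bounds.

\subsection{The Randomization Procedure and Its Success Probability}\label{sec:rand}

The procedure of \citet{XH} starts from an optimal point of \eqref{SDP2} and runs as follows.

\begin{center}
\begin{tabular}{|l p{0.84\textwidth}|}
\hline
S1: & Assign user $i$ to exactly $P_i$ slots, those with the largest $\alpha_i^{(q)}$, breaking ties arbitrarily. Let $\cS_q$ be the set of users in slot $q$.\\
S2: & Draw a centered Gaussian vector $\bxi_q\in\F^N$ with covariance $\bX^{(q)}$, circularly symmetric if $\F=\C$.\\
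S3: & Output $\bw_q=\bxi_q/\min_{i\in\cS_q}|\bh_i^H\bxi_q|$, or $\bw_q=\mathbf{0}$ if $\cS_q$ is empty.\\
\hline
\end{tabular}
\end{center}

\noindent
The tie-breaking in S1 is implicit in their analysis, which counts $P_i$ slots for user $i$. The proof below follows the earlier scheme. It is shorter because each $\bH_i$ has rank one, so that a bound on a scalar density can replace the tail lemmas of \citet{LSTZ}.

\begin{theorem}\label{thm3}
The output is almost surely feasible for \eqref{P2}, and $\sum_q\|\bw_q\|^2\le\bar\mu\,v^{\rm SDP2}$ with probability at least $(2-\sqrt\pi)/3$.
\end{theorem}

\begin{proof}
The $P_i$th largest value $a$ among the $\alpha_i^{(q)}$ satisfies $P_i\le(P_i-1)+c_ia$. So for $i\in\cS_q$, the scalar Gaussian $\bh_i^H\bxi_q$ has variance at least $a\ge1/c_i$. It is almost surely nonzero, which gives feasibility. Its density is at most $\sqrt{c_i/2\pi}$ on $\R$ and at most $c_i/\pi$ on $\C$, so $\Prob(|\bh_i^H\bxi_q|^2<t)$ is at most $\sqrt{c_it}$ and $c_it$, respectively.

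Take $t=3/\bar\mu$. By \eqref{mubar}, these bounds, summed over all pairs with $i\in\cS_q$, total $\sqrt\pi/3$ and $\sqrt\pi/4$, respectively. By Markov's inequality, $\sum_q\|\bxi_q\|^2>3v^{\rm SDP2}$ has probability at most $1/3$. If none of these events occurs, the cost is at most $3v^{\rm SDP2}/t=\bar\mu\,v^{\rm SDP2}$.
\end{proof}

The first model is the case $Q=2$, $P_i=1$. Indeed, in either \eqref{P2} or \eqref{SDP2} one may lower the second scheduling variable of each user until the two add up to $1$. Step S1 is then rounding at $1/2$, and $\bar\mu$ equals $54M^2/\pi$ or $24M/\sqrt\pi$.

\section{Conclusion and Discussion}

The ratio bounds for both MBQCQP models follow from the inequality $P_i/\|\bh_i\|^2\le v^{\rm SDP2}$ and the maximum principle. The proof also shows that the binary variables are not the source of the difficulty, since every assignment of exactly $P_i$ slots to each user $i$ meets the bounds of Theorem~\ref{thm2}.

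The orders $M^2$ and $M$ in Theorem~\ref{thm2} cannot be lowered in general, as \citet{LSTZ} showed for a single slot. The order $M$ in the real case of Theorem~\ref{thm1} is also best possible. Let the $\bh_i$ form an $\varepsilon$-net of the unit sphere of $\R^3$, with $M=O(\varepsilon^{-2})$. Taking $\bX^{(1)}$ to be the identity shows $v^{\rm SDP1}\le3$. Any two beams have a common unit normal, and a user within $\varepsilon$ of that normal forces $v^{\rm P1}\ge\varepsilon^{-2}$.

Lemma~\ref{lem} is an existence statement, and we do not claim an efficient algorithm for the improved constants. The algorithmic guarantee proved here is Theorem~\ref{thm3}, with the original constants.

\end{document}
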